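# Tight conditional lower bounds for Gaussian MMD-PCA with bounded residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

MMD-PCA, proposed by Takhanov, approximates a dataset in Maximum Mean Discrepancy by a distribution supported in a $k$-dimensional linear subspace. We study the Gaussian kernel and compare algorithms with the best subspace that passes within $r$ bandwidths of every data point. We prove that the subspace computed by Takhanov's spectral algorithm has worst-case approximation ratio exactly
$$\rho(r)=\Big(\frac1{r^2}-\frac1{e^{r^2}-1}\Big)^{-1/2}.$$
Under the Small-Set Expansion Hypothesis, every smaller ratio is NP-hard, for every $r>0$. Under the Exponential Time Hypothesis alone, no polynomial-time algorithm has ratio below $r/\sqrt{1-e^{-r^2}}$, even for hyperplanes. This second bound is attained in the limit of well-separated data, and it differs from $\rho(r)$ by $O(r^3e^{-r^2})$ as $r\to\infty$. We also show, unconditionally, that the exponent $1/2$ in Takhanov's eigenvalue bound under four moments can be raised to $3/4$ and no further.

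## 1 Introduction

*Linear dimension reduction* looks for a low-dimensional subspace that represents a dataset $x_1,\dots,x_N\in\mathbb R^n$. In the framework of Takhanov [1], a subspace is judged by how well a distribution supported in it can approximate the empirical distribution $f=\frac1N\sum_i\delta_{x_i}$. When the distance is the Maximum Mean Discrepancy (MMD), the problem is called MMD-PCA. The first example in [1] is the Gaussian kernel. Taking the bandwidth as the unit of length, we write this kernel as
$$H(x,y)=e^{-|x-y|^2/2}.$$

Two methods are proposed in [1]. One is an iterative alternating scheme. The other, which we call the *spectral algorithm*, takes the span $\widehat L$ of the top $k$ eigenvectors of
$$H_f=\frac1{N^2}\sum_{i,j}H(x_i,x_j)\,x_ix_j^T .$$
The spectral algorithm was designed for kernels of the form $(x\cdot y)H(x,y)$. When such a kernel is a polynomial of degree $l$ in $x\cdot y$ with nonnegative coefficients, it is a $\sqrt l$-approximation. For Gaussian MMD-PCA, [1] gives no approximation ratio, and argues that the problem becomes NP-hard as the bandwidth tends to zero. We determine what can be achieved at a positive bandwidth.

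**The ratio of the spectral algorithm.** Let $E(L)$ be the MMD distance from $f$ to the distributions supported in $L$. The *residuals* of $L$ are the distances from the data points to $L$. Put
$$\rho(r)^2=\frac{r^2(e^{r^2}-1)}{e^{r^2}-1-r^2},\qquad \rho_0(r)^2=\frac{r^2}{1-e^{-r^2}} .$$
Theorem 1 shows that $E(\widehat L)\le\rho(r)E(L)$ for every $k$-dimensional $L$ whose residuals are at most $r$. The algorithm does not need to know $r$, and the data may extend arbitrarily far along $L$. As the data points move apart from each other, the ratio improves to $\rho_0(r)$.

**Lower bounds.** Our main results say that neither ratio can be improved in polynomial time. For every fixed $r>0$:

* Under the Exponential Time Hypothesis (ETH), no ratio below $\rho_0(r)$ is achievable, even for $k=n-1$ and well-separated data (Theorem 2).
* Under the Small-Set Expansion Hypothesis (SSEH), every ratio below $\rho(r)$ is NP-hard when $k$ is part of the input (Theorem 3).

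In both statements the algorithm may return any $k$-dimensional subspace. Only its competitor must have residuals at most $r$. The two bounds approach each other quickly:

| $r$ | $\to0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $\rho(r)$ | 1.414 | 1.547 | 2.079 | 3.002 |
| $\rho_0(r)$ | 1.000 | 1.258 | 2.019 | 3.000 |

**The idea of the reductions.** The spectral algorithm minimizes a linearization of $E^2$. This linearization is accurate for small residuals and overestimates large ones. In our positive instances, some subspace concentrates its error on a few residuals of size $r$. In our negative instances, every competitive subspace spreads the same linearized error over many small residuals. Under ETH we build such instances from the best separable state problem, using polynomials in Gaussian variables. Under SSEH we can also arrange the data in regular simplices, whose interaction through the kernel raises $\rho_0$ to $\rho$.

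**The kernel $(x\cdot y)H(x,y)$.** For this kernel, with $H$ Gaussian, Theorem 11 of [1] bounds the squared error by $M\sum_{j>k}\lambda_j^{1/2}$. Here $\lambda_j$ are the eigenvalues of $H_f$, and $M$ depends on four moments of $f$. Theorem 4 gives a bound of order $(\sum_{j>k}\lambda_j)^{3/4}$ under the same assumption and shows that this exponent is optimal.

**The structure of the paper.** Section 2 fixes notation and states the two hypotheses. Section 3 computes $E(L)$ and compares it with its linearization. Section 4 analyzes the spectral algorithm. Sections 5 and 6 contain the lower bounds, and Section 7 treats the exponent $3/4$. One lemma is proved in the appendix.

### 1.1 Related work

The factor $\sqrt l$ of [1] parallels the guarantee for the higher-order SVD [2]. Fahrbach and Ghadiri [3] showed that the latter is tight for several specific algorithms. The easy half of our Lemma 2 is the Gaussian Poincaré inequality on the Fourier side. It is used in this way in [1] and in the theory of active subspaces [4]. We know of no earlier approximation ratio in terms of the bandwidth for Gaussian MMD-PCA, and of no matching lower bound.

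At zero bandwidth the problem is to minimize the number of points outside a subspace. Hardness results for that problem are due to Khachiyan [5], to Hardt and Moitra [6] under SSEH, and to Bhattiprolu and Lee [7] in its sparsest-vector form. For well-separated data, $E^2$ is close to a multiple of the loss of maximum correntropy PCA [8]. Exact thresholds are known for $\ell_p$ hyperplane approximation with $p>2$ [9, 10]. Khot and Moshkovitz [11] proved that least squares is essentially optimal for approximately solving homogeneous real linear equations, under a nontriviality condition on solutions.

The closest work technically is that of Barak et al. [12]. They related the $2\to4$ norm of a subspace to small-set expansion, and proved its ETH-hardness using [13, 14]. Their positive instances contain a vector with a large fourth moment. A sharp constant for MMD-PCA requires a vector close to the indicator of a set, which Lemma 4 provides. Its proof uses the principle that a Gaussian polynomial with small contractions has a nearly Gaussian fourth moment. This principle is due to Nualart and Peccati [15], and its form in terms of flattenings appears in De and Servedio [16].

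## 2 Preliminaries and notations

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\mathbf e_i$ for the standard basis vectors. Projectors are orthogonal. Datasets are lists, so points may repeat. For a finite signed measure $g$, put $\|g\|_H^2=\iint H\,dg\,dg$.

For a subspace $L$ of dimension $k\ge1$, let $P$ be the projector onto $L$, let $Q=I-P$, and define
$$E(L)=\inf\{\|f-\nu\|_H:\ \nu\text{ is a probability measure on }L\}.$$
Let $\mathrm{OPT}_r$ be the infimum of $E(L)$ over $k$-dimensional $L$ with $\max_i|Qx_i|\le r$. Let $\mathrm{OPT}$ be the infimum without this restriction. A dataset is *$\gamma$-separated* if $\sum_{j\ne i}H(x_i,x_j)\le\gamma$ for all $i$.

**Definition 1.** In the problem $\mathrm{Gap}(r,c)$ we are given a rational dataset, an integer $k$ and a rational $\theta>0$. We must distinguish the case $\mathrm{OPT}_r\le\theta$ from the case $\mathrm{OPT}>c\,\theta$.

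Lemma 1 below lets us evaluate $E(L)$. Hence an algorithm that always returns $L$ with $E(L)\le c'\,\mathrm{OPT}_r$ solves $\mathrm{Gap}(r,c)$ for every $c>c'$.

We describe our reductions with real coordinates. Since $\|\delta_x-\delta_y\|_H\le|x-y|$, moving each point by at most $\epsilon$ changes each $E(L)$ and each residual by at most $\epsilon$. Our thresholds $\theta$ are at least inverse polynomial, and $\rho,\rho_0$ are continuous. To obtain rational instances, it therefore suffices to run the constructions with a slightly smaller $r$ and round.

**ETH** [17] implies that 3-SAT with $s$ clauses cannot be solved in time $2^{o(s)}$.

To state the second hypothesis, let $G$ be the normalized adjacency matrix of a regular graph on $m$ vertices. For functions on the vertices, put $\langle u,v\rangle_m=\frac1m\sum_iu_iv_i$.

**SSEH** [18] asserts that for every $\eta>0$ there is $\delta\in(0,\frac12]$ such that the following two cases are NP-hard to distinguish. We take $\delta m\ge2$ to be an integer.

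* **Yes:** some set $S$ of size $\delta m$ has $\langle 1_S,G1_S\rangle_m\ge(1-\eta)\delta$.
* **No:** every set $S$ of size $\delta m$ has $\langle 1_S,G1_S\rangle_m\le\eta\delta$.

Both of our reductions are deterministic. They exclude randomized algorithms under the randomized versions of the hypotheses.

## 3 The error of a subspace

For a list $X=(x_1,\dots,x_N)$ and a projector $Q$, define
$$\mathrm{err}(X,Q)=\sum_{i,j}H(x_i,x_j)\big(1-e^{-x_i^TQx_j}\big),\qquad
\mathrm{lin}(X,Q)=\sum_{i,j}H(x_i,x_j)\,x_i^TQx_j .$$
Thus $\mathrm{lin}(X,Q)=N^2\operatorname{Tr}(QH_f)$. We will often use the identity
$$H(x,y)\,e^{-x^TQy}=e^{-|Qx|^2/2}\,H(Px,Py)\,e^{-|Qy|^2/2}.\tag{1}$$

**Lemma 1.** $N^2E(L)^2=\mathrm{err}(X,Q)$.

*Proof.* Let $\nu_L=\frac1N\sum_ie^{-|Qx_i|^2/2}\delta_{Px_i}$. For $y\in L$ we have $H(x,y)=e^{-|Qx|^2/2}H(Px,y)$. So $f-\nu_L$ is $H$-orthogonal to every finite signed measure $\nu$ on $L$, and
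$$\|f-\nu\|_H^2=\|f\|_H^2-\|\nu_L\|_H^2+\|\nu-\nu_L\|_H^2 .$$
By (1), the first two terms on the right give $\mathrm{err}(X,Q)/N^2$.

The measure $\nu_L$ is positive and has mass at most one. Spread the missing mass evenly over $y,2y,\dots,Jy$, where $y\in L$ is a unit vector. This gives a probability measure $\nu$ with $\|\nu-\nu_L\|_H^2\le3/J$. ∎

The proof shows that allowing signed measures does not change $E(L)$. It also turns a subspace into a distribution whose error is arbitrarily close to $E(L)$. This involves reweighting the projected points, which Algorithm 2 of [1] does not do.

**Lemma 2.** We always have $0\le\mathrm{err}(X,Q)\le\mathrm{lin}(X,Q)$. If $|Qx_i|\le r$ for all $i$, then
$$\mathrm{lin}(X,Q)\le\rho(r)^2\,\mathrm{err}(X,Q)\le(2+r^2)\,\mathrm{err}(X,Q).$$

*Proof.* Put $u_{ij}=x_i^TQx_j$ and $\omega_{ij}=H(x_i,x_j)e^{-u_{ij}}$. The matrix $(u_{ij})$ is positive semidefinite, and so is $(\omega_{ij})$ by (1). By the Schur product theorem, the numbers $a_s=\frac1{s!}\sum_{i,j}\omega_{ij}u_{ij}^s$ are nonnegative. The first claim follows from
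$$\mathrm{err}=\sum_{i,j}\omega_{ij}(e^{u_{ij}}-1)=\sum_{s\ge1}a_s,\qquad
\mathrm{lin}=\sum_{i,j}\omega_{ij}u_{ij}e^{u_{ij}}=\sum_{s\ge1}s\,a_s .$$

For the second claim, let $c(u)=u(e^u-1)/(e^u-1-u)$, with $c(0)=2$. Then $1/c(u)=1/u-1/(e^u-1)$ is the mean of the density on $[0,1]$ proportional to $y\mapsto e^{-uy}$. The derivative of this mean is minus the variance, so $c$ increases on $\mathbb R$. We have $u_{ij}\le r^2$, $\omega_{ij}>0$ and $e^u-1-u\ge0$. Comparing term by term,
$$\mathrm{lin}-a_1=\sum_{i,j}\omega_{ij}u_{ij}(e^{u_{ij}}-1)\le c(r^2)\sum_{i,j}\omega_{ij}(e^{u_{ij}}-1-u_{ij})=\rho(r)^2(\mathrm{err}-a_1).$$
Since $a_1\ge0$ and $\rho(r)\ge1$, we get $\mathrm{lin}\le\rho(r)^2\mathrm{err}$. Finally, $\rho(r)^2=r^2+r^4/(e^{r^2}-1-r^2)\le r^2+2$. ∎

One additional coordinate lets us make the error nearly additive over groups of points. Let $Y_1,\dots,Y_p$ be lists in $\mathbb R^m$ and let $\Delta>0$. We denote by $X_\Delta\subset\mathbb R^{1+m}$ the union of the $2p$ *clusters*
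$$Y_i^\pm=\{(\pm i\Delta,\,y):y\in Y_i\}.$$

**Lemma 3.** If $X_\Delta$ has $N$ points, then every projector $Q$ in $\mathbb R^{1+m}$ satisfies
$$\Big|\mathrm{err}(X_\Delta,Q)-\sum_{i,\pm}\mathrm{err}(Y_i^\pm,Q)\Big|\le N^2e^{-\Delta^2/4}.$$

*Proof.* Points $x,y$ of different clusters satisfy $|x-y|\ge\Delta$. Their term in $\mathrm{err}$ is the difference between $H(x,y)$ and the quantity (1). Both lie in $[0,e^{-|x-y|^2/4}]$, because $|Qx|^2+|Qy|^2\ge\frac12|Q(x-y)|^2$. ∎

## 4 The approximation ratio of the spectral algorithm

**Theorem 1.** For every dataset and all $k\ge1$ and $r>0$, we have $E(\widehat L)\le\rho(r)\,\mathrm{OPT}_r$. If the dataset is $\gamma$-separated and $\gamma e^{r^2}\rho_0(r)^2<1$, then
$$E(\widehat L)^2\le\frac{1+\gamma}{1-\gamma e^{r^2}\rho_0(r)^2}\;\rho_0(r)^2\,\mathrm{OPT}_r^2 .$$

*Proof.* The projector $\widehat Q$ onto $\widehat L^\perp$ minimizes $\operatorname{Tr}(QH_f)$ among projectors of rank $n-k$. Let $L$ have residuals at most $r$. By Lemma 2,
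$$\mathrm{err}(X,\widehat Q)\le\mathrm{lin}(X,\widehat Q)\le\mathrm{lin}(X,Q)\le\rho(r)^2\mathrm{err}(X,Q).$$
Together with Lemma 1, this proves the first claim.

For the second claim we improve the last inequality. Put $\sigma=\sum_i|Qx_i|^2$. Separation gives $\sum_{i\ne j}H(x_i,x_j)|Qx_i||Qx_j|\le\gamma\sigma$, so $\mathrm{lin}(X,Q)\le(1+\gamma)\sigma$. We also have $1-e^{-u}\ge u/\rho_0(r)^2$ on $[0,r^2]$, and $|1-e^{-u}|\le e^{r^2}|u|$ on $[-r^2,r^2]$. Applying these to the diagonal and off-diagonal terms respectively gives $\mathrm{err}(X,Q)\ge(\rho_0(r)^{-2}-\gamma e^{r^2})\sigma$. ∎

**Example 1.** The ratio $\rho(r)$ is already approached for $n=3$ and $k=2$. Let $t=r^2$ and fix $0<a<t(1-e^{-t})$. Let $Y_1\subset\mathbb R^2$ consist of the point $(r,0)$ and $J$ copies of $(-re^{-t/2}/J,\,0)$. Let each of $Y_2,\dots,Y_{J+1}$ be the single point $(0,\sqrt{a/J})$. In $X_\Delta$, send $\Delta\to\infty$ and then $J\to\infty$.

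By symmetry, the first coordinate axis is an eigenvector of $N^2H_f$, and its eigenvalue tends to infinity. The remaining block tends to $2\operatorname{diag}(t(1-e^{-t}),a)$. So the normal of $\widehat L$ has first coordinate zero and tends to $\pm(0,0,1)$. By Lemma 3, its value of $\mathrm{err}$ tends to $2a$.

The plane with normal $(0,1,0)$ has residuals at most $r$, and its value of $\mathrm{err}$ tends to $2(1-e^{-t}-te^{-t})$. As $a\uparrow t(1-e^{-t})$, the quotient of the two values tends to $\rho(r)^2$.

## 5 A lower bound for hyperplanes

**Theorem 2.** Assume ETH. For all $r,\gamma>0$ and $c<\rho_0(r)$, the problem $\mathrm{Gap}(r,c)$ has no polynomial-time algorithm, even for $k=n-1$ and $\gamma$-separated datasets.

We reduce from a problem about subspaces, whose hardness is proved in Appendix A.

**Lemma 4.** Assume ETH and fix $\delta,\xi\in(0,\frac12)$. Given a subspace $W\subseteq\mathbb R^m$, no polynomial-time algorithm distinguishes the following cases.

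* **Yes:** some $S\subseteq[m]$ satisfies $\delta m\le|S|\le(1+\xi)\delta m$ and $\operatorname{dist}(1_S,W)\le\xi\sqrt{|S|}$.
* **No:** every $g\in W$ satisfies $\sum_ig_i^4\le16|g|^4/m$.

*Proof of Theorem 2.* Let $t=r^2$ and $0<\epsilon<\frac1{10}$. Choose $\delta>0$, and then $\xi\in(0,\epsilon]$, so that
$$2t\delta\le\epsilon^2(1-e^{-2t}),\qquad t\xi^2\le\epsilon\delta(1-e^{-t}).\tag{2}$$
In particular, $\delta\le\epsilon^2$ and $16t\delta\le\epsilon$.

Given $W$, let $B$ be the projector onto $W^\perp$. Let $y_1,\dots,y_p$, with $p=m+m^2$, be the following points:

* the *coordinate points* $r\sqrt{\delta m}\,\mathbf e_i$, for $i\in[m]$;
* $m$ copies of each *penalty point* $rB\mathbf e_i$, for $i\in[m]$.

Form $X_\Delta$ from the singletons $Y_i=\{y_i\}$, and set $k=m$. Take $\Delta$ of polynomial size with $\epsilon\Delta\ge r\sqrt m+1$ and $N^2e^{-\Delta^2/4}\le\min\{\gamma,\epsilon\delta(1-e^{-t})\}$. The dataset is then $\gamma$-separated. For a hyperplane with unit normal $(v_0,v)$, Lemma 3 shows that $\mathrm{err}$ is within $\epsilon\delta(1-e^{-t})$ of
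$$\Sigma=\sum_{i=1}^p\sum_\pm\Big(1-e^{-(y_i\cdot v\,\pm\, i\Delta v_0)^2}\Big).$$

*The Yes case.* Take $v_0=0$ and $v=1_S/\sqrt{|S|}$. All residuals are at most $r$, and $|Bv|\le\xi$. Hence $\Sigma\le2|S|(1-e^{-t})+2mt\xi^2$. By (2),
$$\mathrm{err}\le(1+3\epsilon)\cdot2\delta m(1-e^{-t}).\tag{3}$$

*The No case.* We show that every unit normal has $\Sigma\ge(1-6\epsilon)\cdot2\delta mt$. For $a,b\ge0$ we have $(1-e^{-a})+(1-e^{-b})\ge1-e^{-a-b}$, and therefore
$$\Sigma\ge\sum_{i=1}^p\big(1-e^{-2(y_i\cdot v)^2}\big).\tag{4}$$
There are three cases.

(i) Suppose $|v_0|>\epsilon$. Then all residuals are at least $1$, so $\Sigma\ge2p(1-e^{-1})\ge m\ge2\delta mt$.

(ii) Suppose $|Bv|>\epsilon$. By concavity and (2), the penalty points contribute to (4)
$$m\sum_i\big(1-e^{-2t(Bv)_i^2}\big)\ge m(1-e^{-2t})|Bv|^2\ge2\delta mt .$$

(iii) Otherwise the vector $g=v-Bv\in W$ satisfies $1-\epsilon\le|g|\le1$. Put $b^2=2\delta mt$ and $\psi(z)=\sqrt{1-e^{-z^2}}$. The function $\psi$ is 1-Lipschitz, since $\psi'(z)^2=e^{-z^2}z^2/(e^{z^2}-1)\le1$ for $z\neq0$. The No condition and the bound $\psi(z)^2\ge z^2-z^4/2$ give
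$$\sum_i\psi(bg_i)^2\ge b^2|g|^2(1-16t\delta)\ge b^2(1-\epsilon)^3 .$$
The coordinate points contribute $\sum_i\psi(bv_i)^2$ to (4). By the triangle inequality,
$$\sqrt\Sigma\ge b(1-\epsilon)^{3/2}-b|Bv|\ge b(1-3\epsilon).$$

In all three cases $\mathrm{err}\ge(1-7\epsilon)\cdot2\delta mt$. The quotient of this bound and (3) is $\frac{1-7\epsilon}{1+3\epsilon}\rho_0(r)^2$, which exceeds $c^2$ for small $\epsilon$. Lemma 1 completes the proof. ∎

Since $r\le\rho_0(r)$, we have $\rho(r)-\rho_0(r)\le r^3/\big(2(e^{r^2}-1-r^2)\big)$. So, even on general datasets, ETH leaves room only for an exponentially small improvement over the spectral algorithm as $r$ grows.

## 6 The exact threshold for general datasets

**Theorem 3.** Assume SSEH. For all $r>0$ and $c<\rho(r)$, the problem $\mathrm{Gap}(r,c)$ is NP-hard.

We first turn a graph into a family of unit vectors, and then replace each vector by a simplex.

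### 6.1 Unit vectors from a graph

Fix an integer $b\ge2$ and an instance $G$ of the problem in SSEH. Pick a uniformly random vertex $i$, independent random neighbours $j_1,\dots,j_b$ of $i$, and independent random signs $\varepsilon_1,\dots,\varepsilon_b$. Put
$$a=\frac1{\sqrt b}\sum_{l=1}^b\varepsilon_l\,\mathbf e_{j_l}\otimes\mathbf e_l\in\mathbb R^{mb}.$$
Then $|a|=1$ and $\mathbb E\,aa^T=I/(mb)$. The experiment has polynomially many equally likely outcomes.

**Lemma 5.**

(a) In the Yes case there is a projector $Q_0$ of rank $\delta mb$ such that $q=a^TQ_0a$ satisfies $\Pr[q=1]\le\delta$ and $\Pr[0<q<1]\le2b\eta\delta$.

(b) In the No case, every matrix $0\preceq Z\preceq I$ with $\operatorname{Tr}Z\le\delta mb$ satisfies $\mathbb E(a^TZa)^2\le(6\eta+2/b)\delta$.

*Proof.* (a) Take $Q_0=\operatorname{diag}(1_S)\otimes I_b$. Then $q$ is the fraction of the $j_l$ that lie in $S$, and $\mathbb Eq=\delta$. If $0<q<1$, one of the $b$ edges $(i,j_l)$ crosses the cut. Each does so with probability at most $2\eta\delta$.

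(b) Let $Z'$ be the principal submatrix of $Z$ on the $b$ indices $(j_l,l)$. Averaging over the signs and using $\operatorname{Tr}Z'^2\le\operatorname{Tr}Z'$, we get
$$b^2\,\mathbb E_\varepsilon(a^TZa)^2=(\operatorname{Tr}Z')^2+2\sum_{l\ne l'}Z_{ll'}'^{\,2}\le\sum_{l\ne l'}Z'_{ll}Z'_{l'l'}+2\operatorname{Tr}Z' .$$
Put $u_j=\frac1b\sum_lZ_{(j,l),(j,l)}$. The neighbours are independent given $i$, so
$$\mathbb E(a^TZa)^2\le\langle Gu,Gu\rangle_m+2\delta/b .$$

Both $u$ and $Gu$ take values in $[0,1]$ and have mean at most $\delta$. They are thus convex combinations of indicators of sets of size at most $\delta m$. As $G$ has nonnegative entries, $\langle Gu,Gu\rangle_m\le\langle1_U,G1_U\rangle_m$ for some set $U$ of size $2\delta m$. A random half of $U$ contains any given pair of its elements with probability at least $1/6$. Hence $\langle1_U,G1_U\rangle_m\le6\eta\delta$. ∎

### 6.2 The error of a simplex

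Let $s_1,\dots,s_J\in\mathbb R^{J-1}$ be unit vectors forming a regular simplex. They satisfy
$$\sum_js_j=0,\qquad s_j\cdot s_{j'}=-\frac1{J-1}\quad(j\ne j'),\qquad\sum_js_js_j^T=\frac J{J-1}I .$$
Put $t=r^2$ and
$$\beta=1-e^{-tJ/(J-1)},\qquad\alpha=1-e^{-t}-(J-1)e^{-t}\big(1-e^{-t/(J-1)}\big).$$

**Lemma 6.** Let $y_1,\dots,y_J$ be vectors with $y_j\cdot y_{j'}=t\,s_j\cdot s_{j'}$ for all $j,j'$. Let $x_0$ be arbitrary and let $Y=(x_0+y_j)_{j\le J}$. For a projector $Q$, put $\tau=\sum_j|Qy_j|^2$. Then
$$\mathrm{err}(Y,Q)\ge\beta\tau-2\tau^2 .$$
If $Qx_0=0$ and $Qy_j=y_j$ for all $j$, then $\mathrm{err}(Y,Q)=J\alpha$.

*Proof.* The last claim follows by substitution into the definition of $\mathrm{err}$.

For the first, put $\sigma=\sum_j|Q(x_0+y_j)|^2$. Since $\sum_jy_j=0$, we have $\sigma=\tau+J|Qx_0|^2\ge\tau$. The kernel matrix of $Y$ is $\beta I+(1-\beta)\mathbf 1\mathbf 1^T$, so $\mathrm{lin}(Y,Q)\ge\beta\sigma$.

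Suppose $\sigma\le\beta/2$. The inequality $1-e^{-u}\ge u-u^2$, valid for $|u|\le1$, gives
$$\mathrm{err}\ge\beta\sigma-\sigma^2\ge\beta\tau-\tau^2 .$$
Suppose instead $\sigma>\beta/2$. All residuals are at most $\sqrt\sigma$, so Lemma 2 gives
$$\mathrm{err}\ge\frac{\beta\sigma}{2+\sigma}\ge\frac{\beta^2}5\ge\beta\tau-2\tau^2 .\qquad∎$$

### 6.3 Proof of Theorem 3

For each of the $p$ outcomes $a$ of Section 6.1, form the list $Y_a=(r\,a\otimes s_j)_{j\le J}$. Build $X_\Delta$ from these lists, with $N^2e^{-\Delta^2/4}\le\delta/b$. The ambient dimension is $n=1+mb(J-1)$, and we set $n-k=\delta mb(J-1)$.

*The Yes case.* Take $Q=0\oplus(Q_0\otimes I_{J-1})$. All residuals are at most $r$. The value of $\mathrm{err}$ on a cluster is $0$ if $q=0$, is $J\alpha$ if $q=1$, and never exceeds $J^2$. By Lemmas 3 and 5(a),
$$\frac{\mathrm{err}(X_\Delta,Q)}{2p\delta}\le J\alpha+2b\eta J^2+\frac1b .\tag{5}$$

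*The No case.* Let $Q$ be any projector of rank $n-k$. Let $Q'$ be obtained by deleting its first row and column, and put
$$Z=\frac1J\sum_j(I\otimes s_j)^TQ'(I\otimes s_j).$$
Then $0\preceq Z\preceq I$ and $\operatorname{Tr}Z=\operatorname{Tr}Q'/(J-1)\in[\delta mb-1,\ \delta mb]$. In particular, $\mathbb E\,a^TZa\ge\delta(1-1/b)$. Both clusters $Y_a^\pm$ have $\tau=tJ\,a^TZa$. By Lemmas 3, 5(b) and 6,
$$\frac{\mathrm{err}(X_\Delta,Q)}{2p\delta}\ge J\beta t\Big(1-\frac1b\Big)-2t^2J^2\Big(6\eta+\frac2b\Big)-\frac1b .\tag{6}$$

As $J\to\infty$,
$$\frac{\beta t}\alpha\longrightarrow\frac{t(1-e^{-t})}{1-e^{-t}-te^{-t}}=\rho(r)^2 .$$
Choose $J$ large, then $b$ large, and then $\eta$ small, so that the right side of (6) exceeds $c^2$ times the right side of (5). None of these choices depends on $\delta$, so we may apply SSEH with this $\eta$. ∎

## 7 The optimal exponent for the kernel $(x\cdot y)H(x,y)$

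In this section $K(x,y)=(x\cdot y)H(x,y)$, and $f$ is a finite signed measure with finite moments $m_i=\int|x|^id|f|$ for $i\le4$. We put $H_f=\iint xy^TH(x,y)\,df(x)\,df(y)$. Let $R$ be the sum of its $n-k$ smallest eigenvalues, which is the Ky Fan antinorm used in [1]. Let $E_K(L)$ be the infimum of $\|f-\nu\|_K$ over finite signed measures $\nu$ on $L$ with finite first moment.

**Theorem 4.** For every such $f$,
$$E_K(\widehat L)^2\le(m_1+3m_2+3m_3+m_4)^{1/2}\,R^{3/4}.$$
For $n=2$ and $k=1$, there are empirical distributions with $m_1,\dots,m_4\le4$ and arbitrarily small $R>0$ such that $E_K(L)^2\ge R^{3/4}/10$ for every line $L$ through the origin.

*Proof.* Let $\Phi(x)=e^{-|x|^2/2}\big(x^{\otimes j}/\sqrt{j!}\big)_{j\ge0}$, and let $\Lambda$ multiply the $j$th component by $j$. Then
$$H(x,y)=\langle\Phi(x),\Phi(y)\rangle,\qquad K(x,y)=\langle\Phi(x),\Lambda\Phi(y)\rangle .$$
The projector $\Gamma=\bigoplus_jP^{\otimes j}$ commutes with $\Lambda$ and maps $\Phi(x)$ to $e^{-|Qx|^2/2}\Phi(Px)$. Hence the reweighted projection $\nu_L$ from Lemma 1 is also optimal for $K$, and
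$$E_K(L)^2=\langle\phi,\Lambda\phi\rangle,\qquad\text{where }\phi=(I-\Gamma)\int\Phi\,df .$$

The inequality $\mathrm{err}\le\mathrm{lin}$ used only positive definiteness, so it holds for signed measures. For $L=\widehat L$ it reads $|\phi|^2\le R$. By Hölder's inequality,
$$\langle\phi,\Lambda\phi\rangle\le|\phi|^{3/2}|\Lambda^2\phi|^{1/2}\le R^{3/4}\Big(\int|\Lambda^2\Phi(x)|\,d|f|(x)\Big)^{1/2}.$$
Now $|\Lambda^2\Phi(x)|^2=|x|^2+7|x|^4+6|x|^6+|x|^8$, the fourth moment of a Poisson variable with mean $|x|^2$. This proves the upper bound.

For the example, take an integer $s\ge12$, the list $Y=\{(s,1),(s,-1)\}$, and
$$f=(1-s^{-4})\delta_0+\tfrac12s^{-4}\sum_{x\in Y}\delta_x .$$
Then $m_i\le4$ and $R\le(H_f)_{22}\le s^{-8}$. The atom at the origin contributes nothing to $E_K$, because $K(0,\cdot)=0$. Writing $u=x^TQy$, we get
$$4s^8E_K(L)^2=\sum_{x,y\in Y}H(x,y)\big[(x\cdot y)(1-e^{-u})+ue^{-u}\big]\ge s^2\,\mathrm{err}(Y,Q)-4 .$$
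Here we used three facts: $x\cdot y=s^2\pm1$, each term of $\mathrm{err}$ has absolute value at most $1$ by (1), and the sum of the terms $Hue^{-u}$ is the nonnegative number $a_1$ of Lemma 2.

If $(v_1,v_2)$ is the unit normal of $L$, then $\sigma=\sum_{x\in Y}|Qx|^2=2s^2v_1^2+2v_2^2\ge2$. The kernel matrix of $Y$ has smallest eigenvalue $1-e^{-2}$. Lemma 2 therefore gives
$$\mathrm{err}(Y,Q)\ge\frac{(1-e^{-2})\sigma}{2+\sigma}>0.43 .$$
Thus $E_K(L)^2\ge s^{-6}/10\ge R^{3/4}/10$. The upper bound then shows that $R>0$. ∎

## 8 Conclusions

For Gaussian MMD-PCA, measured against subspaces with residuals at most $r$, one eigendecomposition achieves the ratio $\rho(r)$. Under SSEH, any better worst-case ratio is NP-hard. Under ETH, the ratio cannot go below $\rho_0(r)$. These limits apply in particular to polynomial-time implementations of the alternating scheme of [1], though they say nothing about its behaviour on typical data.

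We have not determined the exact threshold for hyperplanes on general datasets. Under ETH it lies between $\rho_0(r)$ and $\rho(r)$. We also do not know whether Theorem 2 follows from $\mathrm P\ne\mathrm{NP}$ alone.

## References

[1] R. Takhanov. Reducing the dimensionality of data using tempered distributions. arXiv:1903.05083.

[2] L. De Lathauwer, B. De Moor, J. Vandewalle. A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.* 21, 2000.

[3] M. Fahrbach, M. Ghadiri. A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693.

[4] P. Constantine, E. Dow, Q. Wang. Active subspace methods in theory and practice: applications to kriging surfaces. arXiv:1304.2070.

[5] L. Khachiyan. On the complexity of approximating extremal determinants in matrices. *J. Complexity* 11, 1995.

[6] M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. arXiv:1211.1041.

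[7] V. Bhattiprolu, E. Lee. Inapproximability of sparsest vector in a real subspace. Preprint, 2024.

[8] R. He, B.-G. Hu, W.-S. Zheng, X.-W. Kong. Robust principal component analysis based on maximum correntropy criterion. *IEEE Trans. Image Process.* 20, 2011.

[9] A. Deshpande, M. Tulsiani, N. Vishnoi. Algorithms and hardness for subspace approximation. SODA 2011.

[10] V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. SODA 2012.

[11] S. Khot, D. Moshkovitz. NP-hardness of approximately solving linear equations over reals. *SIAM J. Comput.* 42, 2013.

[12] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. arXiv:1205.4484.

[13] S. Aaronson, S. Beigi, A. Drucker, B. Fefferman, P. Shor. The power of unentanglement. arXiv:0804.0802.

[14] A. Harrow, A. Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimisation. arXiv:1001.0017.

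[15] D. Nualart, G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* 33, 2005.

[16] A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. STOC 2014.

[17] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.

[18] P. Raghavendra, D. Steurer. Graph expansion and the unique games conjecture. STOC 2010.

[19] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[20] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7, 1986.

## Appendix A. Proof of Lemma 4

For a Hermitian matrix $M$ on $\mathbb C^a\otimes\mathbb C^a$, let $h_{\rm Sep}(M)$ be the maximum of $\operatorname{Tr}(M(\pi_1\otimes\pi_2))$ over density matrices $\pi_1,\pi_2$. The maximum is attained at rank-one projectors. We use the following result of Harrow and Montanaro [14, Sections 3 and 4], which builds on [13]. See also [12, Section 9.2].

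**Theorem 5 ([13, 14]).** Fix $\eta>0$. From a 3-SAT formula with $s$ clauses one can compute, in time $2^{\sqrt s\,\mathrm{polylog}\,s}$, a matrix $0\preceq M\preceq I$ on $\mathbb C^a\otimes\mathbb C^a$ with the following property. If the formula is satisfiable, then $h_{\rm Sep}(M)\ge1-\eta$. Otherwise $h_{\rm Sep}(M)\le\eta$.

We call these the Yes and No cases. For a suitable constant $\eta=\eta(\delta,\xi)<1$, we map them in time $\mathrm{poly}(a)$ to the two cases of Lemma 4. A polynomial-time algorithm for the latter would then contradict ETH.

### A.1 Passing to real symmetric tensors

Let $V\cong\mathbb R^d$, with $d=a^4$, be the real space of Hermitian matrices on $\mathbb C^a\otimes\mathbb C^a$, equipped with the trace inner product. Then $V\otimes V$ is the space of Hermitian matrices on $(\mathbb C^a)^{\otimes4}$. Let $M_{14}$ act as $M$ on the first and fourth factors. Define a real symmetric operator $A$ on $V\otimes V$ by
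$$\langle Z,AZ\rangle=\operatorname{Tr}(M_{14}Z^2).$$
Clearly $0\preceq A\preceq I$.

For unit vectors $u,v\in V$, the squares $u^2,v^2$ are density matrices. Taking partial traces gives $\langle u\otimes v,A(u\otimes v)\rangle\le h_{\rm Sep}(M)$. Equality holds at $u=v=w$, where $w=\pi_1\otimes\pi_2$ is an optimal product of rank-one projectors.

Let $D$ be a constant, chosen in A.3. For $2\le j\le D$, compress $(I-A)\otimes I^{\otimes(j-2)}$ to the space $\mathrm{Sym}^jV$ of symmetric tensors. Choose a cutoff in $[\sqrt\eta,2\sqrt\eta]$ at inverse polynomial distance from the spectrum of this compression. Let $U_j$ be the span of the eigenvectors with eigenvalues below the cutoff. Put $U_0=\mathbb R$ and $U_1=V$.

In the Yes case, Markov's inequality gives
$$\operatorname{dist}(w^{\otimes j},U_j)\le\eta^{1/4}\qquad(0\le j\le D).\tag{7}$$

In the No case, let $0<l<j$, and let $T\in U_j$, $F_1\in V^{\otimes l}$ and $F_2\in V^{\otimes(j-l)}$ be unit tensors. Let $A'$ act as $A$ on slots $l$ and $l+1$. Since $T$ is symmetric, $\langle T,(I-A')T\rangle\le2\sqrt\eta$. Expanding all other slots in a basis shows that $\langle F_1\otimes F_2,A'(F_1\otimes F_2)\rangle\le\eta$. Write $I=A'+(I-A')$ and apply the Cauchy–Schwarz inequality to each part. This gives
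$$|\langle T,F_1\otimes F_2\rangle|\le\eta^{1/2}+(2\sqrt\eta)^{1/2}\le3\eta^{1/4}.\tag{8}$$
So every nontrivial flattening of a tensor $T\in U_j$ has operator norm at most $3\eta^{1/4}|T|$.

### A.2 Gaussian polynomials

Let $\|\cdot\|_p$ denote the $L_p$ norm for the standard Gaussian measure, and let $h_j$ be the orthonormal Hermite polynomials. Let $I_j$ be the linear isometry from $\mathrm{Sym}^j\mathbb R^d$ onto the $j$th Wiener chaos, determined by $I_j(v^{\otimes j})(x)=h_j(v\cdot x)$ for unit $v$. Different chaoses are orthogonal. Put
$$\mathcal W=\bigoplus_{j=0}^DI_j(U_j).$$

**Lemma 7.** In the No case, if $\eta$ is small enough in terms of $D$, then $\|g\|_4^4\le9\|g\|_2^4$ for all $g\in\mathcal W$.

*Proof.* First let $g=\sum_{j=1}^DI_j(T_j)$ with $\sum_j|T_j|^2=1$. We use the diagram formula [19]. It states that $\mathbb E\prod_{i=1}^4I_{j_i}(T_{j_i})$ equals $\prod_i(j_i!)^{-1/2}$ times a sum of full contractions of the four tensors. The sum runs over all perfect matchings of their slots in which no two slots of the same factor are matched.

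Each matching defines a multigraph on the four factors, with no isolated vertex. If the multigraph is disconnected, it consists of two pairs. Summed over $j_1,\dots,j_4$, the disconnected matchings contribute $3(\mathbb Eg^2)^2=3$ to $\mathbb Eg^4$.

If the multigraph is connected, choose two adjacent factors. At least one of them has a slot that is not matched to the other. By (8), contracting the two along their common edges gives a tensor of norm at most $3\eta^{1/4}$. Contracting the other two factors along their common edges, if any, gives a tensor of norm at most $1$. The full contraction is the inner product of these two tensors, so its absolute value is at most $3\eta^{1/4}$.

The number of matchings depends only on $D$. Hence $\mathbb Eg^4\le4$ for small $\eta$. Finally, for any constant $c$,
$$\|c+g\|_4\le|c|+\sqrt2\,\|g\|_2\le\sqrt3\,\|c+g\|_2 .\qquad∎$$

### A.3 The choice of constants

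Put $\zeta=\xi\sqrt\delta/3$. Let $\chi$ be the indicator of a half-line of Gaussian measure $(1+\xi/2)\delta$. Choose $D\geq2$ so that the Hermite truncation $\chi_D=\sum_{j\le D}c_jh_j$ satisfies $\|\chi-\chi_D\|_2<\zeta$. Choose $\eta\le\zeta^4$ small enough for Lemma 7.

There is an integer $D'\ge4D$ with the following property. If the first $D'$ moments of a real random variable $z$ are within $1/D'$ of the Gaussian moments, then
$$\delta\le\mathbb E\chi(z)\le(1+\xi)\delta,\qquad\mathbb E(\chi-\chi_D)^2(z)\le\zeta^2 .\tag{9}$$
Indeed, otherwise there would be a sequence of variables violating (9) whose moments converge to the Gaussian ones. By the method of moments, it converges in distribution to a Gaussian. The functions $\chi$ and $(\chi-\chi_D)^2$ have at most one discontinuity and polynomial growth, so they are uniformly integrable along a tail of the sequence. Their expectations therefore converge to the Gaussian values. These satisfy (9) strictly, a contradiction.

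### A.4 Discretization

Let $b=Cd^{D'}$, where $C$ is a large constant. Take $D'$-wise independent uniform signs $\varepsilon_{il}$, for $i\le d$ and $l\le b$, on an explicit uniform sample space of size $m=(bd)^{O(D')}$ [20]. Define the random vector $x\in\mathbb R^d$ by $x_i=b^{-1/2}\sum_l\varepsilon_{il}$. Let $x^{(1)},\dots,x^{(m)}$ be its outcomes, and write $\mathbb E_m$ for the average over them.

For a monomial of degree at most $D'$, the mean $\mathbb E_m$ is the same as for fully independent signs. It thus differs from the Gaussian mean by $O(1/b)$. Here and below, implied constants depend only on $D'$.

Consider the sum of the absolute values of the coefficients of a polynomial. This sum is submultiplicative. For $v\cdot x$ with $|v|=1$ it is at most $\sqrt d$. For $g$ of degree at most $D$ it is $O(d^{D/2})\|g\|_2$, as one sees by expanding $g$ in the Hermite basis. So, for large $C$, the following hold.

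* For every unit $v$, the variable $z=v\cdot x$ satisfies (9).
* If $\deg g\le D$ and $\|g\|_2=1$, then $|\mathbb E_mg^2-1|\le0.1$ and $\big|\mathbb E_mg^4-\|g\|_4^4\big|\le0.1$.

The reduction outputs
$$W=\{(g(x^{(1)}),\dots,g(x^{(m)})):g\in\mathcal W\}.$$

In the No case, let $g\in\mathcal W$ with $\|g\|_2=1$. Lemma 7 gives $\mathbb E_mg^4\le9.1\le12(\mathbb E_mg^2)^2$. This is the No condition of Lemma 4, with $12$ in place of $16$.

In the Yes case, let $S=\{i:\chi(w\cdot x^{(i)})=1\}$. By (9), it has the required size. Let $T_j$ be the projection of $w^{\otimes j}$ onto $U_j$, and put $g=\sum_{j\le D}c_jI_j(T_j)\in\mathcal W$. Since $\sum_jc_j^2\le1$, (7) gives $\|\chi_D(w\cdot x)-g\|_2\le\zeta$. Together with (9) and the second property above, this yields
$$\operatorname{dist}(1_S,W)\le(1+\sqrt{1.1})\,\zeta\sqrt m\le0.7\,\xi\sqrt{|S|}.$$

It remains to address precision. The cutoffs in A.1 are separated from the spectra, and the normalized evaluation map is nearly isometric. So the projector onto $W$ can be computed to any inverse polynomial accuracy in time $\mathrm{poly}(a)$. Both conclusions hold with constant slack, and they remain true for a sufficiently close rational subspace. ∎
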